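\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\Ra}{\mathcal{R}^\alpha_p}
\newcommand{\dat}{\mathbf{Z}^{(n)}}
\newcommand{\df}{\operatorname{df}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\sf Posterior Concentration for Shallow Learning:\\ Width Is No Substitute for Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Deep Bayesian networks learn compositions of smooth functions at rates that do not depend on the input dimension $p$. We prove that shallow ones do not. The width, the activation functions and the prior on the hidden layer are arbitrary. We only require the output weights to be conditionally independent, symmetric and unimodal. For the maps $g(x_1^2+\dots+x_p^2)$ with $\alpha$-H\"older $g$, a deep posterior concentrates at the rate $n^{-\alpha/(2\alpha+1)}$, up to a log factor. No shallow ReLU posterior improves on $n^{-\alpha/(2\alpha+p)}$, the rate for functions with no compositional structure at all. Learning the activations saves exactly one dimension. The curse of dimensionality persists at one fixed regression function, and for the posterior mean unless the posterior variance diverges. The key result is a non-asymptotic converse to the usual theory. If the posterior concentrates within $\eps$ of $f_0$, then $O(n\eps\|f_0\|)$ last-layer neurons approximate $f_0$ within $O(\eps)$, however many neurons the prior uses.
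\end{abstract}

\noindent{\it Keywords:} Curse of Dimensionality, Depth Separation, Lower Bounds, Non-parametric Bayes, Posterior Concentration, Spike-and-Slab

\section{Introduction}

The theoretical case for depth rests on two kinds of results. Approximation theory exhibits functions for which shallow networks need many more neurons than deep ones (Eldan and Shamir, 2016; Telgarsky, 2016; Mhaskar et al., 2017). Statistical theory shows that deep networks estimate compositions at rates governed by the dimension of their components (Bauer and Kohler, 2019; Schmidt-Hieber, 2020). Neither shows that a shallow network needs more {\sl data}. A wide shallow network can approximate anything, and its width may far exceed the sample size without harm when a prior regularizes it.

Polson and Ro\v{c}kov\'a (2018) proved that spike-and-slab deep ReLU posteriors adapt to H\"older smoothness and avoid unnecessarily large networks. They motivated depth by an experiment in which a narrow deep network beat a wide shallow one on a composite polynomial, and they singled out compositions as the place where deep learning should have an advantage. Concentration rates for compositions have since been established by Finocchio and Schmidt-Hieber (2023), Ohn and Lin (2024) and Castillo and Egels (2024), among others. Meanwhile, overparameterized shallow priors have been shown to adapt to smoothness (Agapiou et al., 2026). We ask whether they can also adapt to composition.

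The available lower bounds do not answer this question. Schmidt-Hieber (2020) treats wavelet estimators. Giordano et al. (2022) show that centered Gaussian process priors are suboptimal on generalized additive functions. Their argument uses the linearity of the posterior mean, which is lost once features or hyperparameters are learned. Castillo (2008) derives lower bounds from ratios of prior probabilities and evaluates them for Gaussian priors. Closest in aim are Parkinson et al. (2024), who separate the sample complexities of norm-controlled ReLU networks with one and two hidden layers as the input dimension grows. To our knowledge, no previous result separates deep posteriors from a general class of shallow, feature-learning posteriors.

We give such a separation, in fixed dimension and with sharp exponents. It has three parts: (a) for any architecture with a linear output layer, posterior concentration implies that the truth has a sparse approximation; (b) on radial functions, shallow posteriors pay for all $p$ input dimensions with ReLU neurons, and for $p-1$ with arbitrary learned activations; (c) averaging the posterior does not remove the curse, unless the posterior variance diverges. Part (a) turns approximation lower bounds into sample size lower bounds. It needs no sieve, no moment condition and no sparsity in the prior.

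Section 2 sets up the problem, Section 3 defines the networks and Section 4 the priors. Section 5 states the results and Section 6 discusses them. All proofs are in Section 7.

\subsection{Notation}
We write $|\cdot|$ for a Euclidean norm, and $\|\cdot\|$ for the norm of $L^2(\mu)$, where $\mu$ is the design distribution. Inner products are written $\ip{\cdot}{\cdot}$. The symbols $\lesssim$ and $\asymp$ hide positive constants, and $c,C$ denote positive constants that may change between lines. None of them depends on $n$ or on the prior.

\section{Shallow Learning: A Statistical Framework}

We observe $\dat=(X_i,Y_i)_{i=1}^n$, where
\begin{equation}\label{model}
Y_i=f_0(X_i)+\xi_i,\qquad X_i\sim\mu,\qquad \xi_i\sim\mathcal N(0,1),
\end{equation}
and all $X_i$ and $\xi_i$ are independent. Here $\mu$ is a probability measure on $\R^p$ and $f_0\in L^2(\mu)$. A prior $\Pi$ on $L^2(\mu)$ may depend on $n$, but not on the data. With $\ell(f)$ the log-likelihood ratio of $f$ to $f_0$, the posterior is
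$$
\Pi(B\mid\dat)=\int_B e^{\ell(f)}\,d\Pi(f)\Big/\int e^{\ell(f)}\,d\Pi(f).
$$
A lower bound on the concentration rate states that a ball $\{\|f-f_0\|<\eps\}$ receives little posterior mass.

\subsection{Motivating Example}\label{sec:example}
Let $p\ge2$, let $\mu$ be uniform on $[-1,1]^p$, and consider the radial class
$$
\Ra=\{x\mapsto g(|x|^2):\ \|g\|_{C^\alpha[0,p]}\le1\},\qquad\alpha>0.
$$
Its members are compositions of an additive function and a univariate one. The minimax rate is the univariate rate $n^{-\alpha/(2\alpha+1)}$. A lower bound for $\Ra$ applies to every class that contains it, including generalized additive and hierarchical composition classes.

No lower bound can hold for {\sl all} priors supported on shallow networks. Indeed, $\Ra$ has a sup-norm $\eps$-net with $\exp(C\eps^{-1/\alpha})$ elements, and by universal approximation these can be taken to be shallow networks. The uniform prior on such a net attains the minimax rate (Ghosal et al., 2000). This prior ties all neurons together so that they always add up to a radial function. The question is whether shallow networks can find the composition when their output weights are regularized in the ordinary way, by shrinkage towards zero.

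\section{Shallow Networks}

A {\sl dictionary} is a set $\D\subset L^2(\mu)$ closed under scalar multiplication. It lists the functions that a neuron in the last hidden layer can compute. A network of width $N$ is
\begin{equation}\label{net}
f=\sum_{j=1}^N a_j\phi_j,\qquad \phi_j\in\D,
\end{equation}
with output weights $a_j\in\R$. For real $m\ge0$, let $e_m(f_0)$ be the $L^2(\mu)$ distance from $f_0$ to the set of networks of width at most $m$.

Our general theorem holds for any $\D$, so the $\phi_j$ may themselves be deep networks. Shallow networks correspond to two dictionaries, each with an associated exponent $q$:
\begin{align*}
\D_{\rm ReLU}&=\{x\mapsto c\,(w\cdot x-b)_+:\ w\in\R^p,\ b,c\in\R\}, & q&=p,\\
\D_{\rm ridge}&=\{x\mapsto\varphi(w\cdot x):\ w\in\R^p,\ \varphi\text{ Borel}\}\cap L^2(\mu), & q&=p-1.
\end{align*}
In the second dictionary every neuron has its own activation, on which a prior can be placed. Both contain the constants, so no separate intercept is needed.

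\section{Unimodal Regularization}

A law on $\R$ is {\sl symmetric unimodal} if it is a mixture of a point mass at zero and an even density that is non-increasing on $(0,\infty)$. We consider priors on \eqref{net} built in two stages.
\begin{enumerate}
\item Draw the width $N$, the neurons $\phi_1,\dots,\phi_N\in\D$ and any hyperparameters from an arbitrary joint distribution.
\item Given these, draw $a_1,\dots,a_N$ independently from symmetric unimodal laws, which may depend on $j$ and on everything drawn in the first stage.
\end{enumerate}
Let $\mP(\D)$ be the smallest class of laws on $L^2(\mu)$ that contains these priors and is closed under mixtures and weak limits.

The class allows Gaussian, Laplace, Student, horseshoe and spike-and-slab output weights, with any hierarchy on their scales and inclusion indicators. It includes the uniform slab of Polson and Ro\v{c}kov\'a (2018). Weak limits give networks of infinite width. By discretizing the spectral measure, one sees that $\mP(\D_{\rm ridge})$ also contains every mixture of centered, mean-square continuous, stationary Gaussian processes. The first stage is unrestricted and may even be designed with knowledge of $f_0$.

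Neither condition in the second stage can be dropped. Without centering at zero we can recover the prior of Section \ref{sec:example}. Without unimodality we can imitate it using independent random signs. Write each element of the net as a sum of $N\ge2$ ridge functions. Add a constant $\Lambda$ to the first $N-1$ of them and subtract $(N-1)\Lambda$ from the last. The constants cancel only when all signs agree. As $\Lambda\to\infty$, the posterior converges to that of the uniform prior on the net and its reflection.

\section{Posterior Concentration for Shallow Learning}

The usual theory begins with a small network that approximates $f_0$ and ends with a concentration rate. We reverse this implication. We first need to know how many shallow neurons a radial function requires.

\subsection{Approximation Rates for Radial Functions}

\begin{lemma}\label{lem:approx}
Let $p\ge2$ and let $\mu$ be uniform on $[-1,1]^p$. For all large integers $k$ there are functions $F_k(x)=g_k(|x|^2)$ with $\sup_{[0,p]}|g_k^{(j)}|\le C_jk^j$ for all $j\ge0$, such that the following hold with $c_1=c_1(p)>0$.
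\begin{enumerate}
\item[(a)] Let $\D$ be $\D_{\rm ReLU}$ or $\D_{\rm ridge}$. Then $\|F_k-f-P\|\ge c_1$ for every network $f$ of width at most $c_1k^q$ and every polynomial $P$ of degree at most $2k$.
\item[(b)] There is $u_k$ with $\|u_k\|=1$ and $\ip{u_k}{F_k}\ge c_1$ whose projection on the span of any $m$ ridge functions has squared norm at most $m/D_k$, where $D_k=\binom{k+p-1}{p-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}Section \ref{pf:approx}.\end{proof}

\begin{remark}
The exponent $p-1$ for ridge approximation of radial functions is due to Oskolkov (1997) when $p=2$, and to Konovalov et al. (2008) in general. We give a proof that also yields the exponent $p$ for ReLU neurons with unrestricted weights. It uses the link between ReLU networks and the Radon transform, as in Ongie et al. (2020).
\end{remark}

\subsection{Posterior Concentration Implies Sparse Approximation}

Our main theorem holds at every sample size and every $f_0$.

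\begin{theorem}\label{thm:main}
There is a universal constant $C_0$ with the following property. Let $\mu$ and $\D$ be arbitrary, $f_0\in L^2(\mu)$, $t\ge1$ and $\eps\ge n^{-1/2}$. If
$$
e_m(f_0)>C_0\,\eps\qquad\text{for}\qquad m=C_0\,t\,n\,\eps\,\|f_0\|,
$$
then every prior $\Pi\in\mP(\D)$ satisfies
$$
\E_{f_0}\Pi\big(\|f-f_0\|<\eps\mid\dat\big)\le 3/t .
$$
\end{theorem}
\begin{proof}Sections \ref{pf:cube} and \ref{pf:main}.\end{proof}

Polson and Ro\v{c}kov\'a (2018, Corollary 5.1) obtain small networks from a prior that penalizes large ones. Theorem \ref{thm:main} says that a prior without such a penalty can still learn only those functions that small networks approximate.

\begin{remark}
The proof uses only $\E e^{\ell(f)}\le1$ and $\E|\ell(f)|\le\frac12+n\|f-f_0\|^2$. It therefore also covers the white noise model, logistic regression, likelihoods raised to a power in $(0,1]$, and fixed designs with $\mu$ the empirical measure.
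\end{remark}

\begin{remark}
The width $n\eps\|f_0\|$ is sharp, and cannot be replaced by the familiar $n\eps^2$. In the white noise model, take orthonormal $\chi_0,\chi_1,\dots$, let $\D$ consist of the multiples of $\chi_0+\chi_j$, $j\ge1$, and let $f_0=\chi_0$. Then $e_m(f_0)=(m+1)^{-1/2}$ for integer $m$, so the theorem excludes rates faster than $n^{-1/3}$. The prior with $N\ge n$ neurons and $\mathcal N(0,n^{-2/3}/N)$ weights attains this rate: its posterior bias and spread are both of order $n^{-1/3}$.
\end{remark}

\begin{remark}
Since $C_0$ is universal, separations in growing dimension transfer as well. For threshold activations, Eldan and Shamir (2016) construct $\mu$ and a function $f_0$ bounded by $2$, computed by two hidden layers of width polynomial in $p$, with $e_m(f_0)\ge c$ for $m\le ce^{cp}$. Every shallow prior in $\mP(\D)$ then needs $n\gtrsim e^{cp}$ observations to reach a small constant accuracy.
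\end{remark}

\subsection{Failure to Adapt to Composition}

From now on $p\ge2$, $\mu$ is uniform on $[-1,1]^p$, and constants may depend on $p$ and $\alpha$. Priors on networks are often conditioned on a bound $\|f\|_\infty\le F$, so we include this variant.

\begin{theorem}\label{thm:unif}
Let $\D$ be $\D_{\rm ReLU}$ or $\D_{\rm ridge}$, and let $\eps_n=n^{-\alpha/(2\alpha+q)}$. There are functions $f_n\in\Ra$ such that, for every $\delta>0$,
$$
\limsup_{n\to\infty}\ \sup_{\Pi\in\mP(\D)}\ \E_{f_n}\Pi\big(\|f-f_n\|<\delta\,\eps_n\mid\dat\big)\le C\delta .
$$
The same bound holds over the conditioned priors $\Pi(\cdot\mid\mathcal S)$, where $\Pi\in\mP(\D)$ satisfies $\Pi(\{0\})\ge e^{-n\eps_n^2}$ and $\mathcal S$ is any Borel set containing the zero function.
\end{theorem}
\begin{proof}Section \ref{pf:rates}.\end{proof}

The next proposition supplies the matching upper bounds. They follow from standard arguments, and part (a) is the kind of statement anticipated by Polson and Ro\v{c}kov\'a (2018) and proved for other priors in the work cited in Section 1.

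\begin{proposition}\label{prop:upper}
The following posterior concentration rates hold uniformly over $\Ra$, for priors that have an atom of mass $1/2$ at zero and are then conditioned on $\|f\|_\infty\le2$:
\begin{enumerate}
\item[(a)] $n^{-\alpha/(2\alpha+1)}\log^{3/2}n$, for a spike-and-slab ReLU prior of depth $\asymp\log n$;
\item[(b)] $(n/\log n)^{-\alpha/(2\alpha+p-1)}$, for a prior in $\mP(\D_{\rm ridge})$;
\item[(c)] $(n/\log n)^{-\alpha/(2\alpha+p)}$, for a prior in $\mP(\D_{\rm ReLU})$, if $\alpha<(p+3)/2$.
\end{enumerate}
\end{proposition}
\begin{proof}Section \ref{pf:upper}.\end{proof}

The effective dimension of $\Ra$ is thus $1$ for deep priors, $p-1$ for shallow priors with learned activations, and at least $p$ for shallow ReLU priors. The hard functions in Theorem \ref{thm:unif} change with $n$, as is usual in minimax theory. There is also a single function that is hard for all shallow priors at all large sample sizes.

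\begin{theorem}\label{thm:fixed}
Let $\D$ be $\D_{\rm ReLU}$ or $\D_{\rm ridge}$, and let $\alpha<q$. There is $f_\star\in\Ra$ such that,  for all large $n$,
$$
\sup_{\Pi\in\mP(\D)}\E_{f_\star}\Pi\big(\|f-f_\star\|<c\,n^{-\alpha/(\alpha+q)}\log^{-2}n\mid\dat\big)\le C\log^{-2}n .
$$
\end{theorem}
\begin{proof}Section \ref{pf:rates}.\end{proof}

This is polynomially slower than the deep rate whenever $q>\alpha+1$.

\subsection{Posterior Averaging}

A diffuse posterior might still have an accurate mean. Write $\bar f=\int f\,d\Pi(f\mid\dat)$ for the posterior mean and $V=\int\|f-\bar f\|^2d\Pi(f\mid\dat)$ for the posterior variance, with $V=\infty$ if the second moment is infinite. The next theorem shows that the mean can be accurate only if $V$ is very large.

\begin{theorem}\label{thm:mean}
Let $p>2\alpha+1$ and $t\ge1$. There is $c>0$ such that, for all large $n$ and every $R\ge n^{-\alpha/(2\alpha+p-1)}$, some $f_0\in\Ra$ satisfies
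$$
\sup_{\Pi\in\mP(\D_{\rm ridge})}\P_{f_0}\Big(\|\bar f-f_0\|\le c\,(nR^4)^{-\alpha/(p-1-2\alpha)}\ \text{ and }\ V\le R^2\Big)\le 3/t .
$$
\end{theorem}
\begin{proof}Section \ref{pf:mean}.\end{proof}

With bounded posterior variance, the error of $\bar f$ is at least of order $n^{-\alpha/(p-1-2\alpha)}$. For $p>4\alpha+2$, matching the deep rate would require a posterior variance that grows like a power of $n$.

\section{Discussion}

The advantage of depth on compositions is statistical as well as representational. Under unimodal regularization, it cannot be recovered through width, heavy tails, sparsity, hyperpriors or learned activations. A radial function needs neurons in many directions. Each direction has its own output weight, and the posterior pays for every weight that the data must determine.

Our results have limits. They separate one hidden layer from many, and do not separate two hidden layers from three. They assume a linear output, so an output clipped by a further nonlinearity counts as an additional layer. They concern posteriors, and say nothing about posterior modes or gradient descent. Finally, we do not know whether the exponents in Theorems \ref{thm:fixed} and \ref{thm:mean} are attained.

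\section{Proofs}

\subsection{Gaussian Tilts of the Cube}\label{pf:cube}

By Khintchine's representation, a symmetric unimodal variable has the law of $rU$, where $U$ is uniform on $[-1,1]$ and $r\ge0$ is independent of $U$. The scales $r$ can be absorbed into the neurons. Every two-stage prior is therefore a mixture of {\sl cube priors}, under which $N$ and the $\phi_j$ are fixed and $a$ is uniform on $[-1,1]^N$. This subsection studies one cube prior, and all its constants are universal.

Let $z_1,\dots,z_N$ be vectors in a Euclidean space. Put $Ga=\sum_ja_jz_j$, $K_J=\sum_{j\in J}z_jz_j^*$ and $K=GG^*$. Define the degrees of freedom
$$
\df(K)=\tr K(I+K)^{-1}.
$$
This is increasing in $K$, and $\df(xK)\le x\df(K)$ for $x\ge1$. For $\sigma>0$ let
$$
\Psi(y,\sigma)=\log\int_{[-1,1]^N}e^{-|Ga-y|^2/(2\sigma)}\,da ,
$$
and let $P_{y,\sigma}$, with expectation $E_{y,\sigma}$, be the law on the cube with density proportional to the integrand. We use two standard facts.

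(F1) The map $(z,\sigma)\mapsto|z|^2/\sigma$ is convex, and marginals of log-concave functions are log-concave (Pr\'ekopa, 1973). Hence $\Psi$ is jointly concave. It is even in $y$ and non-decreasing in $\sigma$, with
$$
\nabla_y\Psi=E_{y,\sigma}(Ga-y)/\sigma,\qquad \partial_\sigma\Psi=E_{y,\sigma}|Ga-y|^2/(2\sigma^2).
$$

(F2) Under $P_{y,1}$, the density of $Ga$ on the range of $G$ is a standard Gaussian density times a log-concave function. Such a law is a $1$-Lipschitz image of the standard Gaussian (Caffarelli, 2000). So $\Delta=|Ga-y|$ has variance at most $1$, and $P_{y,1}(\Delta\le E_{y,1}\Delta-x)\le e^{-x^2/2}$ for $x\ge0$.

The first lemma says that weights which are not pushed against the faces of the cube must contribute variance.

\begin{lemma}\label{lem:var}
Let $\bar a=E_{y,1}a$ and $U=\{j:|\bar a_j|\le1/2\}$. Then $\df(K_U)\lesssim E_{y,1}|G(a-\bar a)|^2$. In particular, $\df(K)\lesssim E_{0,1}|Ga|^2$.
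\end{lemma}
\begin{proof}
Let $\rho(s)=\cos^2(\pi s/2)$, and fix $j\in U$. The bound on $\bar a_j$ gives $P(a_j\le3/4)\ge1/7$ and $P(a_j\ge-3/4)\ge1/7$. With $w=P(|a_j|\le3/4)$, each end interval of length $1/4$ thus has mass at least $1/7-w$. The density of $a_j$ is log-concave, so it is at least $4(1/7-w)$ on $[-3/4,3/4]$. Hence $w\ge6/49$. Since $\rho(3/4)>1/7$, we get $E\rho(a_j)\ge1/64$.

Given $a$, form $J\subset U$ by including each $j$ independently with probability $\rho(a_j)$. Condition on $\mathcal G=(J,a_{J^c})$. The density of $a_J$ is then proportional to $\prod_{j\in J}\rho(a_j)\,e^{-|Ga-y|^2/2}$. It vanishes, together with its gradient, on the boundary of the cube. As $-(\log\rho)''=\pi^2/(2\rho)$, integration by parts shows that its Fisher information for location is
$$
G_J^*G_J+\operatorname{diag}(\iota_j),\qquad \iota_j=E\big[\pi^2/(2\rho(a_j))\mid\mathcal G\big],
$$
where $G_J$ has columns $z_j$, $j\in J$. By the Cram\'er--Rao inequality, $\operatorname{Cov}(a_J\mid\mathcal G)$ dominates the inverse of this matrix. Therefore
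$$
E|G(a-\bar a)|^2\ge E\tr\operatorname{Cov}(Ga\mid\mathcal G)\ge E\,\df\Big(\sum_{j\in J}z_jz_j^*/\iota_j\Big).
$$
Let $J'=\{j\in J:\iota_j\le64\pi^2\}$. Since $E[\iota_j1_{j\in J}]=\pi^2/2$, Markov's inequality gives $P(j\in J')\ge1/128$ for each $j\in U$. The last display is at least $E\df(K_{J'})/(64\pi^2)$. Moreover,
$$
\df(K_{J'})=\sum_{j\in J'}z_j^*(I+K_{J'})^{-1}z_j\ge\sum_{j\in J'}z_j^*(I+K_U)^{-1}z_j ,
$$
and the right side has expectation at least $\df(K_U)/128$. The last claim follows because $\bar a=0$ when $y=0$.
\end{proof}

The second lemma adapts the estimates of Vaaler (1979) and Ball (1989) for sections of the cube.

\begin{lemma}\label{lem:mgf}
For every $h\in\R^N$, $\ E_{0,1}e^{\ip ha}\le\exp\{|h|^2/2+2\df(K)\}$.
\end{lemma}
\begin{proof}
Let $\Gamma=G^*G$ and $L(h)=2^{-N}\int_{[-1,1]^N}e^{\ip ha-a^*\Gamma a/2}da$. We must bound $L(h)/L(0)$.

In $L(0)$, replace the uniform coordinates by standard Gaussian ones, one at a time. The integral over the other coordinates is even and log-concave in $a_j$, hence non-increasing in $|a_j|$. A standard Gaussian is stochastically larger in absolute value than a uniform variable on $[-1,1]$. So no replacement increases the integral, and $L(0)\ge\det(I+\Gamma)^{-1/2}$.

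For the numerator we use the geometric Brascamp--Lieb inequality (Ball, 1989): if $\sum_iv_iv_i^*=I$, $\lambda_i=|v_i|^2>0$ and $H_i\ge0$, then
$$
\int\prod_iH_i(\ip{v_i}{b})\,db\le\prod_i\Big(\lambda_i^{-1/2}\int_\R H_i^{1/\lambda_i}\Big)^{\lambda_i}.
$$
Write $\Gamma=\sum_lw_lw_l^*$ with $w_l\ne0$, and substitute $a=Sb$ with $S=(I+\Gamma)^{-1/2}$. The columns of $S$ together with the vectors $Sw_l$ satisfy the hypothesis.

The factor $H(s)=e^{-s^2/2}$ attached to $Sw_l$ contributes $(2\pi)^{\lambda/2}\le e^\lambda$, and these $\lambda$ sum to $\df(K)$. The factor $H(s)=\frac12e^{h_js}1_{|s|\le1}$ attached to the $j$th column of $S$ contributes
$$
\lambda^{-\lambda/2}\,2^{\lambda-1}\Big(\frac{\sinh(h_j/\lambda)}{h_j/\lambda}\Big)^{\lambda}\le\exp\min\Big\{\frac{h_j^2}{6\lambda},|h_j|\Big\}\le\exp\Big\{\frac{h_j^2}2+1-\lambda\Big\}.
$$
The first inequality uses $-\lambda\log\lambda\le1-\lambda$. For the second, consider $\lambda\ge1/2$ and $\lambda<1/2$ separately. The numbers $1-\lambda$ sum to $N-\tr S^2=\df(K)$. Hence $L(h)\le\det(S)\exp\{|h|^2/2+2\df(K)\}$, as required.
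\end{proof}

Compression to a number of features governed by $\df$ goes back to Bach (2017). We use the following determinantal identities; see Derezi\'nski et al. (2020).

\begin{lemma}\label{lem:dpp}
There is a random set $J\subset\{1,\dots,N\}$ with $\E|J|=\df(K)$ and
$$
\E\operatorname{dist}\big(y,\operatorname{span}\{z_j:j\in J\}\big)^2=y^*(I+K)^{-1}y\qquad\text{for all }y.
$$
\end{lemma}
\begin{proof}
We have $\sum_Jx^{|J|}\det(G_J^*G_J)=\det(I+xK)$. Choose $J$ with probability proportional to $\det(G_J^*G_J)$. Differentiating at $x=1$ gives the first identity. Adjoining $y$ multiplies a Gram determinant by the squared distance from $y$ to the span. The expected squared distance is therefore $\det(I+K+yy^*)/\det(I+K)-1=y^*(I+K)^{-1}y$.
\end{proof}

These three lemmas give the main step.

\begin{lemma}\label{lem:compress}
If $r>0$ and $E_{\theta,1}|Ga-\theta|^2\le r^2$, then $\theta$ is within $Cr$ of the span of at most $Cr|\theta|$ of the vectors $z_j$.
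\end{lemma}
\begin{proof}
If $|\theta|\le2r$, use the empty set. Otherwise put $W=r|\theta|$, $\sigma=|\theta|/r>2$ and $\bar a=E_{\theta,1}a$. We first show that $|\bar a|^2\lesssim W$.

By (F1), the tangent plane at $(\theta,1)$ gives
\begin{equation}\label{tangent}
\Psi(0,\sigma)-\Psi(\theta,1)\le r|\theta|+\sigma r^2/2=3W/2 .
\end{equation}
Also $\Psi(\theta,1)\le\Psi(0,1)\le\Psi(0,\sigma/2)$. Concavity in $\sigma$ then yields
$$
\frac{E_{0,\sigma}|Ga|^2}{4\sigma}=\frac\sigma2\,\partial_\sigma\Psi(0,\sigma)\le\Psi(0,\sigma)-\Psi(0,\sigma/2)\le3W/2 .
$$
The law $P_{0,\sigma}$ is the law $P_{0,1}$ for the vectors $z_j/\sqrt\sigma$. So Lemma \ref{lem:var} gives $\df(K/\sigma)\lesssim W$. Using \eqref{tangent} again,
$$
\mathrm{KL}(P_{\theta,1}\,\|\,P_{0,\sigma})\le\frac{E_{\theta,1}|Ga|^2}{2\sigma}+\frac{3W}2\le\frac{(|\theta|+r)^2}{2\sigma}+\frac{3W}2\le3W .
$$
The Donsker--Varadhan inequality and Lemma \ref{lem:mgf} now give
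$$
|\bar a|^2=E_{\theta,1}\ip{\bar a}{a}\le3W+\log E_{0,\sigma}e^{\ip{\bar a}a}\le3W+|\bar a|^2/2+2\df(K/\sigma).
$$
Thus $|\bar a|^2\lesssim W$.

Let $U=\{j:|\bar a_j|\le1/2\}$. Its complement has at most $4|\bar a|^2\lesssim W$ elements, and we keep all of them. By Lemma \ref{lem:var}, $\df(\sigma K_U)\le\sigma\df(K_U)\lesssim\sigma r^2=W$. The vector $y=\sum_{j\in U}\bar a_jz_j$ satisfies
$$
y^*(I+\sigma K_U)^{-1}y\le|\bar a|^2/\sigma\lesssim r^2 .
$$
Apply Lemma \ref{lem:dpp} to the vectors $\sqrt\sigma z_j$, $j\in U$. By Markov's inequality, some $J\subset U$ with $|J|\lesssim W$ has a span within $Cr$ of $y$. Since $|G\bar a-\theta|\le r$, the set $J\cup U^c$ does what is claimed.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

We first prove an inequality for the prior. We claim that if $\tau\eps^2\ge1$, and $e_m(f_0)>C_0\eps$ for $m=C_0\tau\eps\|f_0\|$, then every $\Pi\in\mP(\D)$ satisfies
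\begin{equation}\label{prior}
\Pi(\|f-f_0\|<\eps)\le e^{-\tau\eps^2}Z_\tau,\qquad Z_\tau=\int e^{-\tau\|f-f_0\|^2/2}\,d\Pi(f).
\end{equation}
Inequality \eqref{prior} is preserved by mixtures. It is preserved by weak limits because the ball is open and the integrand is bounded and continuous. So it suffices to treat a cube prior.

Suppose that \eqref{prior} fails for one. Put $z_j=\sqrt\tau\phi_j$, $\theta=\sqrt\tau f_0$, $s=\sqrt\tau\eps\ge1$ and $\Delta=|Ga-\theta|$. Then
$$
P_{\theta,1}(\Delta<s)\ge e^{-s^2/2}\,\Pi(\|f-f_0\|<\eps)/Z_\tau>e^{-3s^2/2}.
$$
By (F2), $E_{\theta,1}\Delta\le(1+\sqrt3)s$, and so $E_{\theta,1}\Delta^2\le9s^2$. Lemma \ref{lem:compress} with $r=3s$ approximates $f_0$ within $3C\eps$ by at most $3C\tau\eps\|f_0\|$ neurons. With $C_0=3C$ this is a contradiction, which proves \eqref{prior}.

The passage to the posterior is a variant of the prior mass ratio argument used by Castillo (2008). Take $\tau=tn$, and let $\Pi_\tau$ have density $e^{-\tau\|f-f_0\|^2/2}/Z_\tau$ with respect to $\Pi$. In model \eqref{model},
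$$
\E_{f_0}|\ell(f)|\le\sqrt n\,\|f-f_0\|+\tfrac n2\|f-f_0\|^2\le\tfrac12+n\|f-f_0\|^2 .
$$
By Markov's inequality, $\int|\ell|\,d\Pi_\tau\le t/4+(\tau/2)\int\|f-f_0\|^2d\Pi_\tau$ with probability at least $1-2/t$. On this event, Jensen's inequality gives
\begin{equation}\label{evidence}
\int e^{\ell}\,d\Pi\ge Z_\tau\exp\int\Big(\ell(f)+\frac\tau2\|f-f_0\|^2\Big)d\Pi_\tau(f)\ge e^{-t/4}Z_\tau .
\end{equation}
Since $\E_{f_0}e^{\ell(f)}=1$ and $\tau\eps^2\ge t$, the expected posterior mass of the ball is at most $2/t+e^{t/4-t}\le3/t$. \qed

\subsection{Proof of Lemma \ref{lem:approx}}\label{pf:approx}

Let $d\omega$ be the uniform probability on $S^{p-1}$. Let $k\ge p+4$ and $M=6k$, and let $T_M(b)=\cos(M\arccos b)$ be the Chebyshev polynomial. We construct a test function that is orthogonal to the given neurons but correlated with $F_k$.

{\sl Step 1: the target.} Fix a smooth $\eta\ge0$, not identically zero and supported in $[1/4,3/4]$. Set
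$$
F_k(x)=M^{(p-1)/2}\int(\eta T_M)(\omega\cdot x)\,d\omega .
$$
This function is radial and vanishes for $|x|\le1/4$. For $r=|x|\in[1/4,\sqrt p]$, its $j$th radial derivative is the real part of a sum of terms
$$
M^{l+(p-1)/2}\int A_{jl}(r,\omega)\,e^{\mathrm iM\arccos(r\omega_1)}d\omega,\qquad l\le j .
$$
The amplitudes $A_{jl}$ are smooth, independent of $M$, and supported where $r\omega_1\in[1/4,3/4]$. There the only possible critical point of the phase is the pole $\omega_1=1$, and it is nondegenerate. By stationary phase each integral is $O(M^{-(p-1)/2})$, uniformly in $r$ (H\"ormander, 1990, Section 7.7). This gives the bounds on $g_k^{(j)}$.

{\sl Step 2: a polynomial that vanishes at the neurons.} Consider $m$ nonconstant neurons, with unit directions $\omega_j$ and, in the ReLU case, offsets $b_j$. Let $\mathcal W$ be the space of functions of $(\omega,\vartheta)\in S^{p-1}\times S^1$ spanned by products of a homogeneous polynomial of degree $k$ in $\omega$ and a trigonometric polynomial of degree at most $k$ in $\vartheta$. Its dimension is $(2k+1)D_k$.

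In the ReLU case, let $\mathcal W'$ be the subspace vanishing at all points $(\omega_j,\vartheta)$ with $\cos\vartheta=\pm b_j$. In the ridge case, let it be the subspace vanishing on the circles $\{\omega_j\}\times S^1$. The codimension is at most $4m$ and $(2k+1)m$, respectively.

Let $Q$ be the sum of squares of an orthonormal basis of $\mathcal W'$, for the uniform probability, divided by $\dim\mathcal W$. By rotation invariance, the same expression for $\mathcal W$ is identically $1$. So $0\le Q\le1$, and $\kappa=\int(1-Q)$ is the relative codimension. In both cases $\kappa\lesssim m/k^q$.

The subspace $\mathcal W'$ is invariant under $\vartheta\mapsto-\vartheta$ and $\vartheta\mapsto\vartheta+\pi$, and hence so is $Q$. With $b=\cos\vartheta$ we may therefore write
$$
Q(\omega,b)=\sum_{l=0}^kQ_l(\omega)\,b^{2l},
$$
where each $Q_l$ is a homogeneous polynomial of degree $2k$.

{\sl Step 3: the test function.} Put $\psi(b)=T_M(b)(1-b^2)_+^{p+7/2}$ and $\Phi(\omega,b)=\psi(b)Q(\omega,b)$. By Chebyshev orthogonality, $\int\psi(b)b^jdb=0$ whenever $j+2p+8<M$, and in particular for $j<4k$. For $l\le k$, the Fourier transform of the even function $b^{2l}\psi(b)$ thus has the form $s^{2k}B_l(s^2)$. Here $B_l$ is entire and $|B_l(s^2)|=O(e^{|\operatorname{Im}s|})$. Define
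$$
\hat v(\zeta)=(\zeta\cdot\zeta)\sum_{l=0}^kQ_l(\zeta)B_l(\zeta\cdot\zeta),\qquad\zeta\in\mathbb C^p .
$$
We have $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le|\operatorname{Im}\zeta|$. By the Paley--Wiener--Schwartz theorem (H\"ormander, 1990, Theorem 7.3.1), $\hat v$ is the Fourier transform of a real distribution $v$ supported in the closed unit ball. For real $s$, we have $\hat v(s\omega)=s^2\hat\Phi(\omega,s)$, where $\hat\Phi$ is the transform in $b$.

The polynomial $T_MQ(\omega,\cdot)$ has degree at most $8k$ and is bounded by $1$ on $[-1,1]$. Bernstein's inequality bounds its $j$th derivative by $C_jk^j(1-b^2)^{-j/2}$. Hence $\Phi(\omega,\cdot)\in C^{p+3}(\R)$ and $|\partial_b^{p+3}\Phi|\lesssim M^{p+3}$. By Plancherel's theorem and the Cauchy--Schwarz inequality, $v$ is a function with
\begin{equation}\label{vnorm}
\|v\|^2\asymp\iint|s|^{p+3}|\hat\Phi(\omega,s)|^2\,ds\,d\omega\lesssim M^{p+3}.
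\end{equation}

By the Fourier slice theorem, the image of $v(x)dx$ under $x\mapsto\omega\cdot x$ is $-\partial_b^2\Phi(\omega,b)\,db$. In the ridge case $\Phi(\omega_j,\cdot)=0$, so $v$ is orthogonal to all ridge functions with direction $\omega_j$. In the ReLU case,
$$
\int v(x)(\omega_j\cdot x-b_j)_+\,dx=-\Phi(\omega_j,b_j)=0 .
$$
Since $\hat v$ vanishes to order $2k+2$ at the origin, $v$ is also orthogonal to all polynomials of degree at most $2k$, including constant neurons.

{\sl Step 4: the correlation.} We have $(\eta T_M)''=-M^2\eta T_M/(1-b^2)+O(M)$. Therefore
\begin{align*}
\int vF_k\,dx&=-M^{(p-1)/2}\iint\Phi\,(\eta T_M)''\,db\,d\omega\\
&=M^{(p+3)/2}\Big\{\iint\eta\,T_M^2\,(1-b^2)^{p+5/2}\,Q\,db\,d\omega+O(1/M)\Big\}.
\end{align*}
With $Q$ replaced by $1$, the last integral tends to a positive constant as $k\to\infty$, by the Riemann--Lebesgue lemma. The replacement changes it by $O(\kappa)$. If $k$ is large and $m/k^q$ is small, then \eqref{vnorm} gives $\ip v{F_k}\ge c\|v\|>0$. Together with the orthogonality in Step 3, this proves (a).

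For (b), let $v_0$ be the radial test function obtained with $m=0$, and put $u_k=v_0/\|v_0\|$. In the ridge case $\mathcal W'$ is a tensor product, so $Q$ depends on $\omega$ only and $\kappa\le m/D_k$. Thus $\hat v(s\omega)=Q(\omega)\hat v_0(s\omega)$. Plancherel's theorem gives $\|v-v_0\|^2\le\kappa\|v_0\|^2$. Since $v$ is orthogonal to the neurons, (b) follows. \qed

\subsection{Proofs of Theorems \ref{thm:unif} and \ref{thm:fixed}}\label{pf:rates}

By interpolation, $\|g_k\|_{C^\alpha}\lesssim k^\alpha$. Fix $c_0>0$ such that $c_0k^{-\alpha}F_k\in\Ra$ for all large $k$.

{\sl Theorem \ref{thm:unif}.} Take $k=\lceil An^{1/(2\alpha+q)}\rceil$, with a constant $A\ge1$ chosen below, and let $f_n=c_0k^{-\alpha}F_k$. Then $\|f_n\|_\infty\lesssim k^{-\alpha}\le\eps_n$ and $k^q\ge A^qn\eps_n^2$. By Lemma \ref{lem:approx}(a), $e_m(f_n)\ge c_0c_1k^{-\alpha}$ for $m\le c_1k^q$. For small fixed $\delta$ and large $n$, Theorem \ref{thm:main} applies with $\eps=\delta\eps_n$ and $t=c/\delta$. This gives the first claim for small $\delta$, and enlarging $C$ covers the other values.

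For conditioned priors, apply \eqref{prior} with $\eps=c_2k^{-\alpha}$ and $\tau=c_3k^{q+2\alpha}$, where $c_2,c_3$ are small and independent of $A$. Since $Z_\tau\le1$, we obtain $\Pi(\|f-f_n\|<\eps)\le e^{-c_4k^q}$ with $c_4=c_2^2c_3$. With probability tending to one, $\ell(0)\ge-C_1n\eps_n^2$, where $C_1$ is independent of $A$. On that event $\int_{\mathcal S}e^\ell d\Pi\ge e^{-(C_1+1)n\eps_n^2}$. Choose $A$ with $c_4A^q\ge C_1+2$. The expected posterior mass of the ball of radius $\eps\asymp\eps_n$ then tends to zero. \qed

{\sl Theorem \ref{thm:fixed}.} For a large integer $\Lambda$, let
$$
f_\star=\frac{c_0}2\sum_{l\ge1}l^{-2}\Lambda^{-l\alpha}F_{\Lambda^l}\in\Ra .
$$
Fix $l$, and put $k=\Lambda^l$ and $\beta=\lceil\alpha\rceil+1$. The terms after the $l$th have total norm $\lesssim l^{-2}k^{-\alpha}\Lambda^{-\alpha}$. By Jackson's theorem applied to $g_{\Lambda^{l-i}}$, the function $F_{\Lambda^{l-i}}$ is within $C\Lambda^{-i\beta}$ of a polynomial of degree at most $2k$. Up to such a polynomial, the terms before the $l$th therefore have norm $\lesssim l^{-2}k^{-\alpha}\sum_{i\ge1}(1+i)^2\Lambda^{-i}$. For $\Lambda$ large, Lemma \ref{lem:approx}(a) gives
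$$
e_m(f_\star)\gtrsim l^{-2}k^{-\alpha}\qquad\text{for }m\le c_1k^q .
$$
Take the least $l$ with $k\ge n^{1/(\alpha+q)}$, so that $l\asymp\log n$. Put $\eps=c\,l^{-2}k^{-\alpha}$ with $c$ small. Then $n\eps\lesssim l^{-2}k^q$, and $n\eps^2\to\infty$ because $\alpha<q$. Theorem \ref{thm:main}, with $t$ a small multiple of $l^2$, gives the claim. \qed

\subsection{Proof of Theorem \ref{thm:mean}}\label{pf:mean}

Write $u=u_k$ and $D=D_k$. For $\tau>0$, put $H(f)=c\sqrt{D\tau}\,|\ip uf|-\tau\|f\|^2$. We claim that, for a small universal $c$ and every $\Pi\in\mP(\D_{\rm ridge})$,
\begin{equation}\label{expmom}
\int e^{H}d\Pi\le2\int e^{-\tau\|f\|^2/2}\,d\Pi(f).
\end{equation}
Both integrands are bounded and continuous, so it suffices to treat a cube prior. Let $z_j=\sqrt\tau\phi_j$, $d=\df(K)$ and $B=K(I+K)^{-1}$. By Lemma \ref{lem:dpp}, $u^*Bu$ is the expected squared norm of the projection of $u$ on the span of $\{z_j:j\in J\}$. Lemma \ref{lem:approx}(b) thus gives $u^*Bu\le d/D$.

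Decompose $u=Bu+(I+K)^{-1}u$. Both $|Bu|^2$ and $|G^*(I+K)^{-1}u|^2$ are at most $u^*Bu$. Hence, for some $h$ with $|h|^2\le d$,
$$
\sqrt D\,|\ip u{Ga}|\le\sqrt d\,|Ga|+|\ip ha| .
$$
By (F1) and Lemma \ref{lem:var},
$$
\log E_{0,1}e^{-|Ga|^2/2}=\Psi(0,\tfrac12)-\Psi(0,1)\le-\tfrac14E_{0,1}|Ga|^2\le-c'd .
$$
By Lemma \ref{lem:mgf}, $E_{0,1}e^{|\ip ha|}\le2e^{5d/2}$. Now use $c\sqrt d\,|Ga|\le c^2d+|Ga|^2/4$, followed by the Cauchy--Schwarz and Jensen inequalities. For $c\le1/2$, the ratio of the two integrals in \eqref{expmom} is at most
$$
e^{c^2d}\,E_{0,1}e^{c|\ip ha|-|Ga|^2/4}\le e^{c^2d}\,(2e^{5d/2})^c\,e^{-c'd/2}.
$$
This is at most $2$ for small $c$, which proves \eqref{expmom}.

Take $\tau=2tn$. Note that $Z_{tn}\ge e^{-tn\|f_0\|^2}\int e^{-\tau\|f\|^2/2}d\Pi$. Combine this with \eqref{evidence}, \eqref{expmom} and Markov's inequality for $\int e^{H+\ell}d\Pi$. With probability at least $1-3/t$, the posterior expectation of $e^H$ is at most $2t\exp(t/4+tn\|f_0\|^2)$. On this event, if $V<\infty$, Jensen's inequality gives
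\begin{equation}\label{blind}
|\ip u{\bar f}|\lesssim\sqrt{tn/D}\,\big(V+\|\bar f\|^2+\|f_0\|^2+1/n\big).
\end{equation}
Choose $k=\lceil A(nR^4)^{1/(p-1-2\alpha)}\rceil$ with $A\ge1$, and $f_0=c_0k^{-\alpha}F_k$. The condition on $R$ ensures $k^{-\alpha}\le R$ and $1/n\le R^2$. Suppose that $V\le R^2$ and $\|\bar f-f_0\|\le c_0c_1k^{-\alpha}/2$. Then $\ip u{\bar f}\ge c_0c_1k^{-\alpha}/2$, and \eqref{blind} implies $k^{p-1-2\alpha}\lesssim tnR^4$, with a constant independent of $A$. This is false for large $A$, which proves the theorem. \qed

\subsection{Proof of Proposition \ref{prop:upper}}\label{pf:upper}

For uniformly bounded functions in \eqref{model}, the Hellinger distance is equivalent to $\|\cdot\|$, and the Kullback--Leibler divergence and variation are $O(\|f-f_0\|^2)$. By Theorem 2.1 of Ghosal et al. (2000), two conditions then give the rate $\bar\eps_n$, uniformly in $f_0$. The support should have sup-norm entropy $O(n\bar\eps_n^2)$ at radius $\bar\eps_n$. The sup-norm ball of radius $C\bar\eps_n$ around $f_0$ should have prior mass at least $e^{-Cn\bar\eps_n^2}$. The atom and the conditioning affect neither, since $\|f_0\|_\infty\le1$.

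(a) Let $N\asymp n^{1/(2\alpha+1)}$. By Schmidt-Hieber (2020, proof of Theorem 1), after an affine change of the inputs, $f_0$ is within $CN^{-\alpha}$ of a ReLU network of depth $\asymp\log n$ and width $\asymp N$, with at most $s\asymp N\log n$ nonzero parameters in $[-1,1]$. Choose $s$ active parameters uniformly at random, and give them independent uniform priors on $[-1,1]$. The map from parameters to functions is $e^{C\log^2n}$-Lipschitz in sup-norm. The entropy and the negative log prior mass are thus $O(N\log^3n)$.

(b) Let $k\asymp(n/\log n)^{1/(2\alpha+p-1)}$. The unit ball of $C^\alpha[0,p]$ has a $Ck^{-\alpha}$-net of at most $e^{Ck}$ polynomials $g$ of degree at most $k$. For each of them, $g(|x|^2)=\int\varphi(\omega\cdot x)d\omega$, where $\varphi$ is obtained from $g(b^2)$ by dividing the coefficient of $b^{2j}$ by $\int\omega_1^{2j}d\omega$.

For odd $p$, this multiplies the coefficient by $\prod_{i=1}^{(p-1)/2}(2j+2i-1)/(2i-1)$, so it is a fixed polynomial in the operator $b\,\partial_b$. Markov's inequality for polynomials gives $|\varphi|\lesssim k^p$ on $[-\sqrt p,\sqrt p]$. For even $p$, $\varphi(b)$ is an average over $r\in[0,1]$ of the profile for dimension $p+1$ evaluated at $rb$, so the same bound holds.

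By Carath\'eodory's theorem, the integral over $\omega$ equals a convex combination of the values at $N\lesssim k^{p-1}$ fixed directions $\omega_j$, for all polynomials of degree at most $2k$. Draw $g$ uniformly from the net, put $\phi_j(x)=\varphi(\omega_j\cdot x)$, and take uniform output weights on $[-1,1]$. The entropy and the negative log prior mass are $O(k^{p-1}\log n)$.

(c) For $\alpha<(p+3)/2$, Yang and Zhou (2025) approximate any function in an $\alpha$-H\"older ball within $CN^{-\alpha/p}$ in sup-norm by $N$ ReLU neurons, with parameters bounded by a power of $N$. Take $N\asymp(n/\log n)^{p/(2\alpha+p)}$, and let all parameters be independent and uniform on $[-n^C,n^C]$. The entropy and the negative log prior mass are $O(N\log n)$. \qed

\section{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Agapiou, S., Castillo, I. and Egels, P. (2026). Leveraging tails for adaptation. \emph{arXiv:2606.20480}.

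Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. \emph{Journal of Machine Learning Research}, 18.

Ball, K. (1989). Volumes of sections of cubes and related problems. \emph{Lecture Notes in Mathematics}, 1376, 251--260.

Bauer, B. and Kohler, M. (2019). On deep learning as a remedy for the curse of dimensionality in nonparametric regression. \emph{Annals of Statistics}, 47, 2261--2285.

Caffarelli, L. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Communications in Mathematical Physics}, 214, 547--563.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. \emph{Electronic Journal of Statistics}, 2, 1281--1299.

Castillo, I. and Egels, P. (2024). Posterior and variational inference for deep neural networks with heavy-tailed weights. \emph{arXiv:2406.03369}.

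Derezi\'nski, M., Khanna, R. and Mahoney, M. (2020). Improved guarantees and a multiple-descent curve for column subset selection and the Nystr\"om method. \emph{Advances in Neural Information Processing Systems}, 33.

Eldan, R. and Shamir, O. (2016). The power of depth for feedforward neural networks. \emph{Conference on Learning Theory}.

Finocchio, G. and Schmidt-Hieber, J. (2023). Posterior contraction for deep Gaussian process priors. \emph{Journal of Machine Learning Research}, 24.

Ghosal, S., Ghosh, J. and van der Vaart, A. (2000). Convergence rates of posterior distributions. \emph{Annals of Statistics}, 28, 500--531.

Giordano, M., Ray, K. and Schmidt-Hieber, J. (2022). On the inability of Gaussian process regression to optimally learn compositional functions. \emph{Advances in Neural Information Processing Systems}, 35.

H\"ormander, L. (1990). \emph{The Analysis of Linear Partial Differential Operators I}, 2nd edition. Springer.

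Konovalov, V., Leviatan, D. and Maiorov, V. (2008). Approximation by polynomials and ridge functions of classes of $s$-monotone radial functions. \emph{Journal of Approximation Theory}, 152.

Mhaskar, H., Liao, Q. and Poggio, T. (2017). When and why are deep networks better than shallow ones? \emph{AAAI}, 2343--2349.

Ohn, I. and Lin, L. (2024). Adaptive variational Bayes: optimality, computation and applications. \emph{Annals of Statistics}, 52.

Ongie, G., Willett, R., Soudry, D. and Srebro, N. (2020). A function space view of bounded norm infinite width ReLU nets: the multivariate case. \emph{International Conference on Learning Representations}.

Oskolkov, K. (1997). Ridge approximation, Chebyshev--Fourier analysis and optimal quadrature formulas. \emph{Proceedings of the Steklov Institute of Mathematics}, 219.

Parkinson, S., Ongie, G., Willett, R., Shamir, O. and Srebro, N. (2024). Depth separation in norm-bounded infinite-width neural networks. \emph{Conference on Learning Theory}.

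Polson, N. and Ro\v{c}kov\'a, V. (2018). Posterior concentration for sparse deep learning. \emph{arXiv:1803.09138}.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum}, 34, 335--343.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Annals of Statistics}, 48, 1875--1897.

Telgarsky, M. (2016). Benefits of depth in neural networks. \emph{Conference on Learning Theory}.

Vaaler, J. (1979). A geometric inequality with applications to linear forms. \emph{Pacific Journal of Mathematics}, 83, 543--553.

Yang, Y. and Zhou, D.-X. (2025). Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. \emph{Constructive Approximation}.
}

\end{document}
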